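\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
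\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Price of Spectrum Breathing: Exact Limits of\\ Over-the-Air Federated Learning Under Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Spectrum breathing} shields over-the-air federated learning from interference by keeping a fraction $1/G$ of the gradient coordinates and spreading each over $G$ chips. The depth $G$ has so far been tuned for one learning rule and one pruning rule. We ask how fast learning can be at depth $G$ when both rules are free, and answer exactly for high-dimensional ridge regression with Gaussian features. Let $s$ be the signal-to-interference ratio (SIR) of the superposed signal, $\kappa$ the condition number, and $\rho=(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$. Over all linear transmitters and all servers, the best contraction factor per round is the number $\theta$ for which the harmonic mean of $\theta,\theta^2,\dots,\theta^G$ equals $\rho+(1-\theta)/s$. Round-robin pruning attains it. Adaptive patterns, adaptive depth, power control and general sketches cannot improve it. For large $\kappa$ the latency is proportional to $1/s+(G+1)/2$, so pruning adds to the delay caused by interference and removes none of it. Depth one is always best, and at low SIR the depth given by the original adaptive rule is slower by a factor between $1.82$ and $2$. At depth one, our uncoded scheme is optimal at every round even among nonlinear codes.
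\end{abstract}

\section{Introduction}

\emph{Federated Learning} (FL) trains a model on data that remain at mobile devices, and in a wireless network its speed is often set by the uplink. In \emph{Over-the-Air FL} (AirFL), all devices send their gradients at once in analog form and the channel adds them. The sum arrives without coding, so any interference enters the model update.

Wang, Huang and Eldar \cite{WHE} proposed \emph{spectrum breathing} as a remedy. Each device keeps $D/G$ of its $D$ gradient coordinates and uses the freed bandwidth to spread each of them over $G$ chips with a \emph{Pseudo-Noise} (PN) sequence. They choose the \emph{breathing depth} $G$ by balancing pruning error against interference in a convergence bound, and obtain a depth inversely proportional to the \emph{Signal-to-Interference Ratio} (SIR). The idea has since been carried to distributed sensing \cite{Sensing}. The analysis in \cite{WHE} holds the rest of the system fixed: pruning is random, and the server runs stochastic gradient descent. It thus leaves open what the depth itself costs. \emph{If the uplink carries $D/G$ symbols per round at a given received energy, how fast can any learning rule converge?}

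Existing limits on learning over a channel do not answer this question. For convex Lipschitz losses with separately coded gradients, the worst-case error is known essentially up to constants \cite{JMT,Jha}. Low-rank compressors for noisy channels come with upper bounds \cite{LASER}. For smooth losses of condition number $\kappa$, the momentum method of \cite{VBS} needs $O((G+1/s)\sqrt\kappa)$ rounds per decade of error at SIR $s$, and lower bounds of this form hold against a worst-case compressor \cite{HHCYY}. Such results cannot rank depths between $1$ and $O(1/s)$, which differ only in the constant. Exact contraction factors are known for one worker that sends bits and may evaluate gradients at points unknown to the server \cite{LKH}. In the protocol of \cite{WHE}, gradients are evaluated at the common model.

A second line of work is exact but has no channel. For Gaussian features, \emph{Approximate Message Passing} (AMP) is optimal at every iteration among first-order methods with Lipschitz updates \cite{CMW,MW}. AMP has also been run with compressed messages \cite{HZNB} and with sequential updates \cite{SwAMP,CO}, without a converse over all schemes.

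A third line tracks a given source over a channel with feedback. From it we borrow the transmission of innovations \cite{SK}, the time division of source coordinates \cite{ZYOS} (see also \cite{HSKH}), and the use of entropy power in converses \cite{KH}. In learning, however, the source is not given. What the devices find out in one round depends on how much the server understood in the previous one.

We solve this closed loop for ridge regression with Gaussian features. With $\rho=(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$, the best contraction factor of the squared error is the root $\theta\in(0,1)$ of
\begin{equation}\label{eq:theta}
\frac{G}{\theta^{-1}+\theta^{-2}+\dots+\theta^{-G}}=\rho+\frac{1-\theta}{s}.
\end{equation}
The root exists and is unique, since the left side increases from $0$ to $1$ while the right side decreases to $\rho<1$. To our knowledge, the exact factor was not previously known for any depth at finite SIR. Our contributions are the following.

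\begin{itemize}
\item \textbf{Exact Rate at Every Depth:} After $N$ rounds, every scheme with linear transmitters has relative error at least $(1-\rho)\theta^N$, while round-robin pruning achieves $\theta^{N-G+1}$ (Theorem~\ref{thm:main}). The converse allows any server, and it constrains only the total number of symbols and the total energy.
\item \textbf{Optimal Depth:} The factor $\theta$ increases strictly with $G$, and we compute the resulting delay (Corollary~\ref{cor:price}). At $G=1$, no nonlinear code beats our scheme at any round (Theorem~\ref{thm:code}).
\item \textbf{Protection Against Jammers:} Secret PN signs make an arbitrary jammer no more harmful than Gaussian interference of equal energy, already at $G=1$ (Proposition~\ref{prop:jam}).
\end{itemize}

Sec.~\ref{sec:model} sets up the problem and Sec.~\ref{sec:scheme} describes the scheme. Sec.~\ref{sec:conv} establishes \eqref{eq:theta}, and Sec.~\ref{sec:opt} optimizes the depth. Numerical values and conclusions follow in Secs.~\ref{sec:num} and~\ref{sec:end}. Proofs are in the Appendix.

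\section{Models and Metrics}\label{sec:model}

There are $K$ devices and one server. We let the model size $D\to\infty$ through multiples of the integer $G\ge1$, with $K$, $G$, $s>0$ and the number of rounds $N$ fixed. ``With high probability'' (w.h.p.) means with probability tending to one, and $o_P$, $O_P$ denote orders in probability. Logarithms are natural, and $\mathbf P_{\cV}$ is the orthogonal projector onto a subspace $\cV$.

\subsection{Learning Model}

The features $\bX\in\R^{m\times D}$ have i.i.d.\ $\cN(0,1/m)$ entries, where $D/m\to q\in(0,\infty)$. The labels are $\by=\bX\bw^\circ+\sqrt\lambda\,\boldsymbol\epsilon$. Here $\lambda>0$ is fixed, and $\bw^\circ$ and $\boldsymbol\epsilon$ are standard Gaussian vectors, independent of each other and of $\bX$. Device $k$ holds a block of rows $(\bX_k,\by_k)$. The goal is the minimizer $\bw^*$ of
\begin{equation}
F(\bw)=\tfrac12\|\by-\bX\bw\|^2+\tfrac\lambda2\|\bw\|^2 .
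\end{equation}
The limiting condition number of $F$ on the row space of $\bX$, and the associated Chebyshev factor, are
\begin{equation}
\kappa=\frac{(1+\sqrt q)^2+\lambda}{(1-\sqrt q)^2+\lambda},\qquad
\rho=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .
\end{equation}

\subsection{Communication Model}

The downlink is ideal, as in \cite{WHE}. The \emph{public record} contains common randomness, independent of the data and the interference, and all that the server has received. The \emph{device record} contains the public record, the labels, and all products with $\bX$ computed so far by any device. Pooling the devices' knowledge in this way only strengthens the converses. For some fixed $J$, round $n$ of a \emph{scheme} has four steps.

\begin{enumerate}
\item The server picks at most $J$ query points $\bv\in\R^D$ from the public record, and the devices compute the predictions $\bX\bv$.
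\item The devices compute at most $J$ \emph{gradients} $\bg_j=\bX^T\mathbf a_j$, where $\mathbf a_j$ is any function of the current device record. This includes local and mini-batch gradients at the query points.
\item The devices send an error-free side message of $o(D)$ bits, such as gradient norms.
\item The server picks a subspace $\mathcal T_n\subseteq\R^D$ of dimension $S_n$. The devices' waveforms add up to a vector $\bt_n\in\mathcal T_n$, a function of the device record, and the server receives
\begin{equation}
\br_n=\bt_n+\bz_n,\qquad \bz_n\sim\cN(\mathbf 0,\bI_D)\ \text{independent of the data and the past}.
\end{equation}
\end{enumerate}
The output $\bw(N)$ is any function of the final public record. All these maps need only be measurable.

\begin{Definition}\rm\label{def:lin}
A scheme has \emph{depth $G$ and SIR $s$} if, w.h.p.,
\begin{equation}\label{eq:budget}
\sum_{n=1}^N S_n\le \frac{ND}{G}+o(D),\qquad \sum_{n=1}^N\|\bt_n\|^2\le NsD+o(D).
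\end{equation}
It is \emph{linear} if $\bt_n=\mathbf p_n+\sum_j\mathbf H_{n,j}\bg_j$, summed over all gradients so far, where the vector $\mathbf p_n\in\mathcal T_n$ and the matrices $\mathbf H_{n,j}:\R^D\to\mathcal T_n$ are functions of the public record. We require $\|\mathbf H_{n,j}\|$ and $\|\mathbf a_j\|$ to be bounded w.h.p.\ by a polynomial in $D$.
\end{Definition}

The transceiver of \cite{WHE}, with its normalizing scalars sent at finite precision, is linear. There $\mathcal T_n$ is spanned by the PN waveforms and $S_n=D/G_n$, where $G_n$ is the depth in round $n$. The class also contains importance-aware pruning directed by the server, random projections, linear error feedback, and truncated channel inversion with the fading treated as common randomness. Note that $s$ is the SIR per chip \emph{after} superposition, so it includes the aggregation gain.

\subsection{Performance Metric}

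We measure the squared distance to the minimizer, relative to that of the zero model:
\begin{equation}
\Err(N)=\|\bw(N)-\bw^*\|^2/\|\bw^*\|^2 .
\end{equation}

\section{Overview of Round-Robin Breathing}\label{sec:scheme}

Split the coordinates into $G$ equal blocks, and let $\mathbf Q_n\in\R^{(D/G)\times D}$ extract block $n \bmod G$. The scheme uses a few scalars that are computed in advance. Put
\begin{equation}
\Psi(v)=\frac{\lambda+qv}{1+\lambda+qv}.
\end{equation}
Starting from $\beta_n=1$ for $n\le0$, define
\begin{equation}\label{eq:scalars}
v_n=\frac1G\sum_{\ell=0}^{G-1}\beta_{n-\ell},\qquad \tau_n=\Psi(v_{n-1}),\qquad
\beta_n=\frac{\beta_{n-G}+Gs\,\tau_n}{1+Gs}.
\end{equation}
These are mean squared errors for $\bw^\circ$: $v_n$ at the server, $\beta_n$ on the block just refreshed, and $\tau_n$ for an observer of the exact gradients. For $j\le n$, let $\omega_{n,j}=s(1-\tau_j)(1+Gs)^{-1-\lfloor (n-j)/G\rfloor}$.

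\subsection{Transmitter Design}

\subsubsection{Gradient Computation}
Let $\bw(0)=\mathbf 0$. The only query point of round $n$ is a weighted average of past models,
\begin{equation}\label{eq:query}
\bar\bw(n)=\frac1{B_n}\Big(\bw(n-1)+q\sum_{j<n}\omega_{n-1,j}B_j\bar\bw(j)\Big),\qquad
B_n=1+q\sum_{j<n}\omega_{n-1,j}B_j .
\end{equation}
Device $k$ combines its local gradient with weight decay:
\begin{equation}
\boldsymbol\delta_k(n)=(1-\tau_n)B_n\bX_k^T\big(\by_k-\bX_k\bar\bw(n)\big)-\frac{\tau_n}{K}\bw(n-1).
\end{equation}

\subsubsection{Pruning and Spreading}
Let $\mathbf C_n\in\R^{D\times(D/G)}$ hold fresh PN sequences. Its columns have disjoint supports, each with $G$ independent uniform entries $\pm G^{-1/2}$. All devices transmit with channel inversion, so that
\begin{equation}
\bt_n=\sqrt{\frac{Gs}{\beta_{n-G}-\tau_n}}\;\mathbf C_n\mathbf Q_n\sum_{k=1}^K\boldsymbol\delta_k(n).
\end{equation}

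\subsection{Receiver Design}

The server despreads, pads with zeros and applies a Kalman gain:
\begin{equation}\label{eq:update}
\bw(n)=\bw(n-1)+\frac{\sqrt{Gs(\beta_{n-G}-\tau_n)}}{1+Gs}\,\mathbf Q_n^T\mathbf C_n^T\br_n .
\end{equation}
Each device computes one gradient per round and stores no past gradients.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Definitions and Known Results}

The map $\Psi$ is increasing and concave, and it has a unique fixed point $v_\infty\in(0,1)$. Put $h=1-v_\infty$, and for $x\ge0$ define
\begin{equation}
\psi(x)=\frac{\rho x}{1+\rho x},\qquad T(v_\infty+hx)=\frac{x}{1+\rho x/(1-\rho)}.
\end{equation}
The first lemma shows that $T$ linearizes $\Psi$, and it converts errors for $\bw^\circ$ into errors for $\bw^*$.

\begin{Lemma}\rm\label{lem:norm}
We have $\Psi(v_\infty+hx)=v_\infty+h\psi(x)$, $T(\Psi(v))=\rho T(v)$ and $T(1)=1-\rho$. Every scheme satisfies
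\begin{equation}
\|\bw(N)-\bw^\circ\|^2/D=v_\infty+h\,\Err(N)+o_P(1+\Err(N)).
\end{equation}
\noindent Proof. See Appendix~\ref{app:norm}.
\end{Lemma}

We quote two results. The first is the linear case of AMP state evolution. Dependence on all past iterates reduces to the matrix-valued theorem of \cite{JM}; see \cite{CMW} and \cite[Remark 4.1]{MW}.

\begin{Lemma}[State evolution \cite{BM,JM}]\rm\label{lem:se}
Let $\bz'_1,\bz'_2,\dots$ be i.i.d.\ $\cN(\mathbf 0,\bI_D)$ and independent of $(\bX,\bw^\circ,\boldsymbol\epsilon)$. Let $\boldsymbol\Lambda_{n,j},\boldsymbol\Lambda'_{n,j}$ be diagonal matrices that equal a fixed constant on each block, and let $\omega_{n,j}=\tr\boldsymbol\Lambda_{n,j}/D$. From $\bw(0)=\mathbf 0$, iterate
\begin{equation}\label{eq:amp}
\begin{gathered}
\mathbf e_n=\by-\bX\bw(n-1)+q\sum_{j<n}\omega_{n-1,j}\mathbf e_j,\qquad
\mathbf o_n=\bw(n-1)+\bX^T\mathbf e_n,\\
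\bw(n)=\sum_{j\le n}\big(\boldsymbol\Lambda_{n,j}\mathbf o_j+\boldsymbol\Lambda'_{n,j}\bz'_j\big).
\end{gathered}
\end{equation}
On each block, the joint empirical second moments of $(\bw^\circ,\mathbf o_j,\bz'_j)_{j\le N}$ converge in probability to those of $(W,W+Z_j,Z'_j)_{j\le N}$. Here $W$ and the $Z'_j$ are i.i.d.\ $\cN(0,1)$, and $(Z_j)$ is an independent centered Gaussian vector with
\begin{equation}\label{eq:se}
\E[Z_iZ_j]=\lambda+q\,\E[(W-W_{i-1})(W-W_{j-1})].
\end{equation}
The variable $W_n$ is given by the last line of \eqref{eq:amp} on an independent, uniformly random block.
\end{Lemma}

For $p>1$, $p'=p/(p-1)$ and a density $f$ on $\R^D$, define the R\'enyi entropy power $\mathsf N_p(f)=\|f\|_p^{-2p'/D}/(2\pi p^{1/(p-1)})$. It equals $\delta$ for $\cN(\mathbf 0,\delta\bI_D)$.

\begin{Lemma}[Bobkov and Marsiglietti \cite{BoMa}]\rm\label{lem:epi}
For densities $f,g$ and any $r\ge(p+1)/2$, we have $\mathsf N_p(f*g)^r\ge\mathsf N_p(f)^r+\mathsf N_p(g)^r$.
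\end{Lemma}

\subsection{The Optimal Rate at a Given Depth}

We first evaluate the scheme (Lemma~\ref{lem:ach}). For the converse, we limit what the devices can learn given the server's error (Lemma~\ref{lem:rep}), and then what one symbol can pass to the server (Lemma~\ref{lem:symbol}).

\begin{Lemma}\rm\label{lem:ach}
Round-robin breathing is well defined. In probability, $\|\bt_n\|^2/D\to s$ for each $n$, and $\Err(N)\to(v_N-v_\infty)/h$. This limit is at most $\theta^{N-G+1}$.

\noindent Proof. See Appendix~\ref{app:ach}.
\end{Lemma}

Now take any scheme. By adding unused queries and gradients, assume that each round has exactly $J$ of each and that the query points are linearly independent. Let $\cV_n$ be the span of the query points of rounds $1,\dots,n$, and let $\cV_{N+1}=\cV_N+\R\,\bw(N)$. Then $\cV_{n+1}$ is public after round $n$. Define
\begin{equation}
d_n=\dist^2(\bw^\circ,\cV_{n+1})/D,\qquad 0\le n\le N .
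\end{equation}
Let $\bu_1,\bu_2,\dots$ come from $\mathbf a_1,\mathbf a_2,\dots$ by Gram--Schmidt, taking any new orthonormal vector when $\mathbf a_j$ adds no direction.

\begin{Lemma}\rm\label{lem:rep}
Any scheme can be realized together with i.i.d.\ vectors $\bxi_j\sim\cN(\mathbf 0,\bI_D)$ and random scalars $\gamma_j=O_P(1)$ such that, for gradient $j$ of round $n$,
\begin{equation}\label{eq:rep}
\sqrt m\,\bX^T\bu_j\in\gamma_j\bw^\circ+\bxi_j+\cV_n .
\end{equation}
The vector $\bxi_j$ is independent of $\bw^\circ$ together with all that precedes gradient $j$. Moreover,
\begin{equation}\label{eq:sigma}
\sigma_n\triangleq\Big(1+\sum_{j\le nJ}\gamma_j^2\Big)^{-1}\ge\Psi(d_{n-1})-o_P(1).
\end{equation}
\noindent Proof. See Appendix~\ref{app:rep}.
\end{Lemma}

The gradients thus act as Gaussian observations of $\bw^\circ$ that leave an error $\sigma_n$. The server's error covariance cannot go below this floor, and lowering the floor requires better query points. In the next lemma, $T$ is applied to the eigenvalues of a symmetric matrix.

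\begin{Lemma}\rm\label{lem:symbol}
Let $\mu>0$ and $\sigma>v_\infty$. Let $\bS^-\succeq\bS^+$ differ by rank at most one, and suppose that
\begin{equation}\label{eq:floor}
(1+\mu)\bS^+\succeq\bS^-+\mu\sigma\bI .
\end{equation}
Then, with $\nu=\big(\tr T(\bS^-)-\tr T(\bS^+)\big)/T(\sigma)$,
\begin{equation}\label{eq:Phi}
\log\frac{\det T(\bS^-)}{\det T(\bS^+)}\le\Phi(\mu,\nu)\triangleq\log\Big(1+\frac{\mu\nu}{\mu+\nu}\Big).
\end{equation}
\noindent Proof. See Appendix~\ref{app:symbol}.
\end{Lemma}

In the application, $\mu$ is the energy of a symbol. The term $1/\nu$ adds to $1/\mu$ in \eqref{eq:Phi}, so the devices' own uncertainty acts like a second interferer. The budget \eqref{eq:budget} limits the number of symbols and the sum of the $\mu$'s, and Lemma~\ref{lem:rep} limits the sum of the $\nu$'s. Concavity of $\Phi$ then gives our main result.

\begin{Theorem}\rm\label{thm:main}
Let $\theta$ solve \eqref{eq:theta}. Every linear scheme of depth $G$ and SIR $s$ satisfies
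\begin{equation}
\Err(N)\ge(1-\rho)\,\theta^N-o_P(1).
\end{equation}
Round-robin breathing is such a scheme, and it satisfies $\Err(N)\le\theta^{N-G+1}+o_P(1)$.

\noindent Proof. See Appendix~\ref{app:main}.
\end{Theorem}

The two bounds differ by a factor that does not depend on $N$. Hence adapting the pattern, the depth or the power saves at most a bounded number of rounds, however small the target error.

\section{Optimization of the Breathing Depth}\label{sec:opt}

\subsection{Depth Optimization with Linear Transmitters}

Let $L_G=1/\log(1/\theta)$ be the least number of rounds per factor $e$ of error at depth $G$.

\begin{Corollary}\rm\label{cor:price}
(i) $L_G$ increases strictly with $G$. At $G=1$, $\theta=(1+\rho s)/(1+s)$.

(ii) For fixed $G$ and $s$, as $\kappa\to\infty$,
\begin{equation}
L_G\sim\frac{\sqrt\kappa}{4}\Big(\frac1s+\frac{G+1}{2}\Big).
\end{equation}

(iii) For fixed $\kappa$ and $s=2/G\to0$, the ratio $L_G/L_1$ has a limit in $(2/\log3,\,2)$.

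\noindent Proof. See Appendix~\ref{app:price}.
\end{Corollary}

Part (iii) concerns the adaptive rule of \cite{WHE}. With exact gradient statistics and centered gradients, that rule minimizes the relative error $1-1/G+1/(sG^2)$ of the received gradient, which gives $G=2/s$. This error is computed at unit receiver gain. With the best scalar gain it becomes $1-1/(G+1/s)$, which is smallest at $G=1$. So the benefit of depth under that criterion is also available by lowering the learning rate. Theorem~\ref{thm:main} shows that, in our model, no other pruning rule or learning rule restores the benefit.

\subsection{Depth Optimization with Arbitrary Transmitters}

Quantization, channel coding and top-$k$ selection at the devices are not linear. Under per-round budgets they do not change the conclusion.

\begin{Theorem}\rm\label{thm:code}
Consider any scheme, linear or not, in which every round has $S_n\le D/G$ and, w.h.p., $\|\bt_n\|^2\le sD+o(D)$. Then $\Err(N)\ge x_N-o_P(1)$, where
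\begin{equation}\label{eq:damped}
x_0=1,\qquad x_n=\alpha x_{n-1}+(1-\alpha)\psi(x_{n-1}),\qquad \alpha=(1+Gs)^{-1/G}.
\end{equation}
For $G=1$, the scheme of Sec.~\ref{sec:scheme} has $\Err(N)\to x_N$ in probability for every $N$. For $G>1$ and $N\ge1$, $x_N$ is strictly larger than for $G=1$.

\noindent Proof. See Appendix~\ref{app:code}.
\end{Theorem}

With $\alpha=0$, \eqref{eq:damped} is the optimal recursion of \cite{CMW} for this model. At depth one, the whole effect of interference is to damp that recursion by $\alpha=1/(1+s)$.

\subsection{Protection Against Jammers}

Spreading has a second purpose, which is to hide the waveform from an adversary. This needs only the random signs.

\begin{Proposition}\rm\label{prop:jam}
Run round-robin breathing at any depth $G\ge1$. Let a jammer choose $\bz_n$ with $\|\bz_n\|^2\le D$, knowing the data and all earlier rounds but not $\mathbf C_n$. Then
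\[
\E[\Err(N)\mid\bX,\by]\le(v_N-v_\infty)/h+o_P(1),\qquad \E[\|\bt_n\|^2\mid\bX,\by]\le sD+o_P(D).
\]
\noindent Proof. See Appendix~\ref{app:jam}.
\end{Proposition}

\section{Numerical Results}\label{sec:num}

The experiments in \cite{WHE} use ten devices, activation probability $0.82$, and an SIR of $-23$\,dB per device. For identical local gradients this corresponds to $s\approx1/3$. At $s=1/3$, the adaptive rule of \cite{WHE} gives $G=6$ and its fixed rule gives $G=36$. Table~\ref{tab} evaluates \eqref{eq:theta} at these depths; it is not a simulation. Even with the best learning rule, they take about $1.6$ times and $4$ to $5.4$ times as long as depth one.

\begin{table}[ht]
\centering
\caption{Least number of rounds per decade of error, $L_G\log10$, at $s=1/3$}\label{tab}
\begin{tabular}{lccc}
\toprule
 & $G=1$ & $G=6$ & $G=36$\\
\midrule
$\kappa\to1$ & $8.0$ & $12.6$ & $32.3$\\
$\kappa=100$ & $26.7$ & $43.0$ & $136$\\
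$\kappa\to\infty$ & $2.30\sqrt\kappa$ & $3.74\sqrt\kappa$ & $12.4\sqrt\kappa$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}

For Gaussian ridge regression, equation \eqref{eq:theta} gives the exact speed of linear AirFL as a function of depth, SIR and conditioning. At a given received energy, pruning in order to spread always slows learning, while the PN signs remain useful against jammers. When pruning is imposed for other reasons, a fixed cycle through the coordinates has the best rate of all linear compressors.

The results have definite limits. They concern Gaussian features with $D\to\infty$, so they do not contradict the neural-network experiments in \cite{WHE}. They constrain the received energy, exclude local training at private points, and need every device to take part for the rate to be attained. The exact rate under per-device power limits remains open, as does the optimum over nonlinear codes for $G>1$.

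\appendix

\subsection{Proof of Lemma \ref{lem:norm}}\label{app:norm}

The fixed-point equation reads $1/h=1+\lambda+q(1-h)$, that is, $(1-h)(1-qh)=\lambda h$. Hence $qh^2<1$, and
\[
\frac{1+qh^2}{2\sqrt{qh^2}}=\frac{1+q+\lambda}{2\sqrt q}=\frac{\kappa+1}{\kappa-1}=\frac{1+\rho}{2\sqrt\rho}.
\]
So $qh^2=\rho$. It follows that $1-\Psi(v_\infty+hx)=(1/h+qhx)^{-1}=h/(1+\rho x)$, which is the first identity. The second follows from $\frac1{\psi(x)}+\frac{\rho}{1-\rho}=\frac1\rho\big(\frac1x+\frac\rho{1-\rho}\big)$, and the third by taking $x=1$.

Given $(\bX,\by)$, the vector $\bw^\circ-\bw^*$ is centered Gaussian and independent of $\bw(N)$. Its covariance is $\lambda(\bX^T\bX+\lambda\bI)^{-1}\preceq\bI$. The normalized trace of this matrix tends to $v_\infty$, because the Marchenko--Pastur equation for it is $v=\Psi(v)$. Therefore
\[
\|\bw(N)-\bw^\circ\|^2=\|\bw(N)-\bw^*\|^2+Dv_\infty+o_P(D)+O_P(\|\bw(N)-\bw^*\|).
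\]
The case $\bw(N)=\mathbf 0$ gives $\|\bw^*\|^2/D\to h$, and the claim follows. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:ach}}\label{app:ach}

We first check by induction that $\beta_{n-G}>\tau_n>v_\infty$. This is clear for $n=1$. If it holds up to $n$, then $\beta_{j-G}>\beta_j>\tau_j$ for $1\le j\le n$. So $v_0>\dots>v_n>v_\infty$ and $\tau_1>\dots>\tau_{n+1}>v_\infty$. Finally, $\beta_{n+1-G}$ either equals $1$ or exceeds $\tau_{n+1-G}$, so it exceeds $\tau_{n+1}$.

By \eqref{eq:query}, the vectors $\mathbf e_n=B_n(\by-\bX\bar\bw(n))$ obey the first equation of \eqref{eq:amp}, and $\sum_k\boldsymbol\delta_k(n)=(1-\tau_n)\mathbf o_n-\bw(n-1)$. On the active block, \eqref{eq:update} therefore replaces $\bw(n-1)$ by
\[
\frac{\bw(n-1)+Gs(1-\tau_n)\mathbf o_n}{1+Gs}
\]
plus a multiple of the fresh standard Gaussian vector $\mathbf C_n^T\bz_n$. Unrolling gives the last line of \eqref{eq:amp}, with the $\omega_{n,j}$ of Sec.~\ref{sec:scheme}. So Lemma~\ref{lem:se} applies.

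In the scalar model, we claim that $W_n$ is the conditional mean of $W$ given the block and the symbols it has received. We also claim that a block last refreshed in round $j$ has error $\beta_j$, so that $\E(W-W_n)^2=v_n$. Suppose this holds before round $n$. Then $W_0,\dots,W_{n-1}$ are successive conditional means, and \eqref{eq:se} gives $\E[Z_iZ_n]=\lambda+qv_{n-1}$ for all $i\le n$. Hence the differences $Z_i-Z_n$ are independent of $(W,Z_n)$. Put $M=(1-\tau_n)(W+Z_n)$. Then $W-M$ has variance $\tau_n$ and is independent of $(W+Z_i,Z_i')_{i\le n}$.

On the active block, $M-W_{n-1}$ is thus a centered Gaussian of variance $\beta_{n-G}-\tau_n$, independent of the earlier symbols. It is sent with power $Gs$, and \eqref{eq:update} adds its conditional mean given the new symbol. The new error is $\tau_n+(\beta_{n-G}-\tau_n)/(1+Gs)=\beta_n$, which proves the claims. Lemmas~\ref{lem:norm} and~\ref{lem:se} now give both limits.

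Let $\tilde\beta_n=(\beta_n-v_\infty)/h$. Since $\psi(x)\le\rho x$,
\[
(1+Gs)\tilde\beta_n\le\tilde\beta_{n-G}+s\rho\sum_{\ell=1}^G\tilde\beta_{n-\ell}.
\]
Because $(1-\theta)\sum_{\ell=1}^G\theta^{-\ell}=\theta^{-G}-1$, equation \eqref{eq:theta} is equivalent to $1+Gs=\theta^{-G}+s\rho\sum_{\ell=1}^G\theta^{-\ell}$. Also $\tilde\beta_n=1\le\theta^n$ for $n\le0$. Induction gives $\tilde\beta_n\le\theta^n$ for all $n$, so $(v_N-v_\infty)/h\le\theta^{N-G+1}$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:rep}}\label{app:rep}

We use Gaussian conditioning, as in \cite{BM}. The matrix $\bA=[\sqrt m\,\bX,\ \boldsymbol\epsilon]$ has i.i.d.\ standard normal entries, and $\sqrt m\,\by=\bA\tilde\bw$ with $\tilde\bw=(\bw^\circ,\sqrt{\lambda m})\in\R^{D+1}$. Let $\bv_1,\bv_2,\dots$ be the orthonormalized query points, extended by a zero last coordinate. Define
\[
\mathcal W_l=\operatorname{span}(\bv_1,\dots,\bv_l),\qquad \mathcal R_l=\mathcal W_l+\R\tilde\bw,\qquad
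\bb_l=\frac{\mathbf P_{\mathcal W_l^\perp}\tilde\bw}{\|\mathbf P_{\mathcal W_l^\perp}\tilde\bw\|^2}.
\]
Then $\|\bb_l\|^2\le1/(\lambda m)$. Choose successively orthonormal vectors $\mathbf n_0,\mathbf n_1,\dots$ with $\mathcal R_l=\operatorname{span}(\mathbf n_0,\dots,\mathbf n_l)$. Both $\bb_l$ and $\bb_{l-1}$ are orthogonal to $\mathcal W_{l-1}$ and have inner product $1$ with $\tilde\bw$. Their difference is therefore orthogonal to $\mathcal R_{l-1}$. So $\bb_l=\sum_{i\le l}k_i\mathbf n_i$, with coefficients $k_i$ that do not depend on $l$.

Given $\bw^\circ$, the common randomness and the interference, the scheme can be run by revealing the products $\bA\mathbf n_l$ and $\bA^T\bu_j$ in order. Each direction is determined by earlier products. Let $\mathcal R$ and $\mathcal U$ be the spans of the right and left directions used so far. By induction, $\mathbf P_{\mathcal U^\perp}\bA\mathbf P_{\mathcal R^\perp}$ is conditionally a standard Gaussian matrix on these complements. We may therefore generate the run by
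\begin{equation}\label{eq:lazy}
\bA\mathbf n_l=\mathbf P_{\mathcal U}\bA\mathbf n_l+\mathbf P_{\mathcal U^\perp}\bzeta_l,\qquad
\bA^T\bu_j=\mathbf P_{\mathcal R}\bA^T\bu_j+\mathbf P_{\mathcal R^\perp}\tilde\bxi_j .
\end{equation}
The first terms are already known, and $\bzeta_l,\tilde\bxi_j$ are fresh standard Gaussian vectors. Let $\bxi_j$ consist of the first $D$ coordinates of $\tilde\bxi_j$.

Suppose $l$ queries precede gradient $j$. For any $\mathbf x$ we have $\mathbf P_{\mathcal R_l}\mathbf x\in\langle\mathbf x,\bb_l\rangle\tilde\bw+\mathcal W_l$. Taking $\mathbf x=\bA^T\bu_j-\tilde\bxi_j$ gives \eqref{eq:rep} with
\[
\gamma_j=\langle\bu_j,\bA\bb_l\rangle-\langle\tilde\bxi_j,\bb_l\rangle
=\sum_{i\le l}k_i\langle\bu_j,\bzeta_i\rangle+O_P(m^{-1/2}).
\]
The second equality uses \eqref{eq:lazy} and the orthogonality of $\bu_j$ to the earlier left directions. For $i>l$, the product $\langle\bu_j,\bzeta_i\rangle$ is standard normal, and $|k_i|\le(\lambda m)^{-1/2}$. Hence all $j\le nJ$ satisfy $\gamma_j=\langle\bu_j,\mathbf f\rangle+o_P(1)$ with the \emph{same} vector $\mathbf f=\sum_{i\le nJ}k_i\bzeta_i$. The Gram matrix of the vectors $\bzeta_i/\sqrt m$ tends to the identity. By Bessel's inequality,
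\[
\sum_{j\le nJ}\gamma_j^2\le\|\mathbf f\|^2+o_P(1)=m\|\bb_{nJ}\|^2+o_P(1)=\frac1{\lambda+qd_{n-1}}+o_P(1).
\]
This gives \eqref{eq:sigma} and $\gamma_j=O_P(1)$. The form of the channel was not used. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:symbol}}\label{app:symbol}

The hypotheses give $\bS^+\succeq\sigma\bI$. With $c=\rho/(1-\rho)$,
\[
T(\bS)=c^{-1}\Big(\bI-\big(\bI+c(\bS-v_\infty\bI)/h\big)^{-1}\Big).
\]
On positive definite matrices, inversion is decreasing and convex, and it preserves the rank of a difference. So $T$ is operator increasing and operator concave, and $T(\bS^-)-T(\bS^+)=\bb\bb^T$ for some vector $\bb$. Applied to \eqref{eq:floor}, these properties give $(1+\mu)T(\bS^+)\succeq T(\bS^-)+\mu T(\sigma)\bI$. Equivalently, $T(\bS^+)\succeq T(\sigma)\bI+\bb\bb^T/\mu$. Since $\nu=\|\bb\|^2/T(\sigma)$,
\[
\frac{\det T(\bS^-)}{\det T(\bS^+)}=1+\bb^TT(\bS^+)^{-1}\bb\le1+\frac{\|\bb\|^2}{T(\sigma)+\|\bb\|^2/\mu}=1+\frac{\mu\nu}{\mu+\nu}.
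\]
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The upper bound is Lemma~\ref{lem:ach}. For the lower bound, fix a small $\varepsilon>0$. Constants in $O(\varepsilon)$ do not depend on $D$.

\emph{Step 1: Freezing the coefficients.} By \eqref{eq:rep}, a gradient of round $n$ has the form
\begin{equation}\label{eq:expand}
\bg_j=\sum_{i\le j}\phi_{ji}(\gamma_i\bw^\circ+\bxi_i)+\sum_{l\le nJ}\chi_{jl}\bv_l ,
\end{equation}
where the $\bv_l$ are public and orthonormal. There are boundedly many scalars $\phi_{ji},\gamma_i,\chi_{jl}$, and w.h.p.\ they are polynomially bounded. Round them to multiples of $D^{-C}$, where $C$ is a large constant. Let $\hat c$ list the rounded values and all side messages. W.h.p., $\hat c$ lies in a deterministic set of size $e^{o(D)}$.

For each $c$ in this set, define a law $\mathbb Q_c$ as follows. Draw $\bw^\circ$, the common randomness and the vectors $\bzeta_l,\tilde\bxi_j$ as in Appendix~\ref{app:rep}. Then run the scheme with the side messages and the scalars in \eqref{eq:expand} replaced by $c$. Write $\bt_n^c$ for the resulting signal, so that $\br_n=\bt_n^c+\bz_n$ under $\mathbb Q_c$.

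Regard the true law $\mathbb P$ and $\mathbb Q_c$ as laws of these drawn variables together with $\br_1,\dots,\br_N$. Both $\bt_n$ and $\bt^c_n$ are functions of the drawn variables and $\br_1,\dots,\br_{n-1}$, and
\[
\log\frac{d\mathbb P}{d\mathbb Q_c}=\frac12\sum_n\big(\|\br_n-\bt_n^c\|^2-\|\br_n-\bt_n\|^2\big).
\]
For large $C$, w.h.p.\ under $\mathbb P$ we have $\|\bt_n-\bt_n^{\hat c}\|\le1/D$ and $\|\bz_n\|\le D$ for all $n$. On this event, the ratio $d\mathbb P/d\mathbb Q_c$ at $c=\hat c$ is at most $e^{2N}$. A union bound gives the following transfer rule: \emph{if events $\mathcal B_c$ have $\mathbb Q_c(\mathcal B_c)\le e^{-\Omega(D)}$ uniformly in $c$, then w.h.p.\ under $\mathbb P$ the event $\mathcal B_{\hat c}$ does not occur.}

\emph{Step 2: The frozen system.} Under $\mathbb Q_c$, each $\bt_n^c$ is an affine function of $(\bw^\circ,\bxi_1,\bxi_2,\dots)$ with public coefficients. These vectors are therefore jointly Gaussian given the public record. Let $\bS_n\preceq\bI$ be the conditional covariance of $\bw^\circ$ after round $n$, so $\bS_0=\bI$, and put $\bar v_n=\tr\bS_n/D$.

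Let $\gamma_j^c$ be the frozen values, and define $\sigma_n^c$ from them as in \eqref{eq:sigma}. Given the vectors $\gamma_j^c\bw^\circ+\bxi_j$ for $j\le nJ$, the common randomness and the interference, $\bw^\circ$ has covariance $\sigma_n^c\bI$. Given any function of these, its covariance is at least $\sigma_n^c\bI$.

Before round $n$, the conditional covariance of $\bt_n^c$ has at most $S_n$ nonzero eigenvalues $\mu_{n,i}$. In its eigenbasis the coordinates of $\br_n$ are conditionally independent, and those with eigenvalue zero carry no information. Reveal the others one at a time. Let a signal coordinate have variance $\mu$ and current covariance $\mathbf k$ with $\bw^\circ$. Its noisy observation changes the covariance of $\bw^\circ$ from $\bS^-$ to $\bS^+=\bS^--\mathbf k\mathbf k^T/(1+\mu)$. A noiseless observation would leave $\bS^--\mathbf k\mathbf k^T/\mu\succeq\sigma_n^c\bI$. These two facts give \eqref{eq:floor} with $\sigma=\sigma_n^c$.

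Put $f(\mu)=\varepsilon^{-1}\log(1+\varepsilon\mu)$. A Gaussian vector $\mathbf x$ with any mean and covariance eigenvalues $\mu_i$ has $\E e^{-\varepsilon\|\mathbf x\|^2/2}\le\prod_i(1+\varepsilon\mu_i)^{-1/2}$. Hence
\[
\Pr\Big\{\|\mathbf x\|^2<\sum_if(\mu_i)-\varepsilon D\Big\}\le e^{-\varepsilon^2D/2}.
\]
Apply this conditionally to $\bt_n^c$ and to $\mathbf P_{\cV_{n+1}^\perp}\bw^\circ$. For the latter, the eigenvalues lie in $[0,1]$, where $f(\mu)\ge\mu-\varepsilon/2$, and they sum to at least $D\bar v_n-NJ-1$. By the transfer rule and \eqref{eq:budget}, w.h.p.\ under $\mathbb P$, with $c=\hat c$,
\begin{equation}\label{eq:good}
\sum_{n,i}f(\mu_{n,i})\le ND(s+2\varepsilon),\qquad d_n\ge\bar v_n-2\varepsilon\quad(0\le n\le N).
\end{equation}
Since $\Psi$ is increasing and Lipschitz, \eqref{eq:sigma} then gives, w.h.p.,
\begin{equation}\label{eq:good2}
\bar v_n\ge\sigma_n^c\ge\Psi(\bar v_{n-1})-O(\varepsilon).
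\end{equation}

\emph{Step 3: Summing over symbols.} Fix an outcome that satisfies \eqref{eq:budget}, \eqref{eq:good} and \eqref{eq:good2}. The $N$-th iterate of $\Psi$ at $1$ exceeds $v_\infty$. So for small $\varepsilon$, \eqref{eq:good2} keeps every $\sigma_n^c$ above $v_\infty$ by a fixed margin. Put
\[
Y_n=\tr T(\bS_n)/D,\qquad \vartheta=(Y_N/Y_0)^{1/N}\in(0,1],
\]
where $Y_0=1-\rho$. Concavity gives $T(\bar v_n)\ge Y_n$. By \eqref{eq:good2} and Lemma~\ref{lem:norm}, $T(\sigma_n^c)\ge(1-O(\varepsilon))\rho Y_{n-1}$.

Let $\nu_{n,i}$ be the value of $\nu$ in Lemma~\ref{lem:symbol} for symbol $(n,i)$. The traces telescope within each round, so the arithmetic--geometric mean inequality yields
\begin{equation}\label{eq:nu}
\sum_{n,i}\nu_{n,i}\le\frac{(1+O(\varepsilon))D}{\rho}\sum_{n=1}^N\Big(1-\frac{Y_n}{Y_{n-1}}\Big)\le ND\Big(\frac{1-\vartheta}\rho+O(\varepsilon)\Big).
\end{equation}
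The determinants telescope too, with $\det T(\bS_0)=Y_0^D$ and $\det T(\bS_N)\le Y_N^D$. Thus
\[
ND\log(1/\vartheta)\le\sum_{n,i}\Phi(\mu_{n,i},\nu_{n,i}).
\]
From $f(\mu)\le\mu\le f(\mu)e^{\varepsilon f(\mu)}$ we get $\Phi(\mu,\nu)\le\Phi(f(\mu),\nu)+\varepsilon f(\mu)$. The function $\Phi$, with $\Phi(0,0)=0$, is jointly concave, and it is nondecreasing and $1$-Lipschitz in each argument. Pad the sum with zeros to $ND/G+o(D)$ terms. Jensen's inequality, \eqref{eq:good} and \eqref{eq:nu} give, for large $D$,
\begin{equation}\label{eq:final}
G\log(1/\vartheta)\le\Phi\big(Gs,\;G(1-\vartheta)/\rho\big)+O(\varepsilon).
\end{equation}
For $\vartheta<1$ and without the error term, \eqref{eq:final} is equivalent to
\[
\frac{G(1-\vartheta)}{\vartheta^{-G}-1}\ge\rho+\frac{1-\vartheta}{s},
\]
which by \eqref{eq:theta} means $\vartheta\ge\theta$. The right side of \eqref{eq:final} is bounded, so $\vartheta$ stays away from zero. By continuity, $\vartheta\ge\theta-\delta(\varepsilon)$, where $\delta(\varepsilon)\to0$ as $\varepsilon\to0$. Finally,
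\[
\frac{\bar v_N-v_\infty}{h}\ge T(\bar v_N)\ge Y_N=(1-\rho)\vartheta^N,\qquad
\frac{\|\bw(N)-\bw^\circ\|^2}{D}\ge d_N\ge\bar v_N-2\varepsilon .
\]
Since $\varepsilon$ is arbitrary, Lemma~\ref{lem:norm} completes the proof. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:price}}\label{app:price}

(i) For fixed $\theta\in(0,1)$, the harmonic mean of $\theta,\dots,\theta^G$ decreases strictly with $G$. So the root increases. For $G=1$ the equation is linear.

(ii) By \eqref{eq:theta}, $\theta\ge\rho\to1$. The harmonic mean equals $1-\frac{G+1}2(1-\theta)+O((1-\theta)^2)$. Hence $(1-\theta)\big(\frac1s+\frac{G+1}2\big)\sim1-\rho\sim4/\sqrt\kappa$.

(iii) Write $\theta=e^{-su}$. Then $0<u\le1$, because $\theta\ge1/(1+s)$ by (i). With $G=2/s$, equation \eqref{eq:theta} tends uniformly to $2u/(e^{2u}-1)=\rho+u$, that is, to $\rho=u\coth u-2u$. The last expression is strictly decreasing, and it runs from $1$ to $0$ on $(0,\frac12\log3)$. So $u$ converges to a point of that interval. Since $1/L_1\sim s(1-\rho)$,
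\[
L_G/L_1\to(1-\rho)/u=2-(\coth u-1/u).
\]
On the same interval, this decreases from $2$ to $2/\log3$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:code}}\label{app:code}

The transmitters may now be discontinuous, so their inputs cannot be rounded. We use symmetry instead.

\emph{Step 1: The channel.} Enlarge $\mathcal T_n$ to dimension $S=D/G$. The part of $\br_n$ outside $\mathcal T_n$ is independent noise and can be treated as common randomness. So regard $\bt_n,\bz_n,\br_n$ as vectors in $\R^S$. For a suitable sequence $\varepsilon_D\to0$, w.h.p.\ every round has
\[
\|\bz_n\|^2\ge S(1-\varepsilon_D),\qquad \|\br_n\|^2\le S(1+Gs+\varepsilon_D).
\]
Replace the output by an erasure symbol when this fails, and let the scheme continue arbitrarily. This changes the run with vanishing probability, and Lemma~\ref{lem:rep} still applies.

For any input, the unerased output has density at most $(2\pi)^{-S/2}e^{-S(1-\varepsilon_D)/2}$. It lies in a ball of volume at most $(2\pi e(1+Gs+\varepsilon_D))^{S/2}$. Use counting measure for the erasure and the side message. Then all that the server receives in a round has density at most a function $\bar k$, independent of the input, with
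\[
\Gamma\triangleq\int\bar k\le\alpha^{-D/2}e^{o(D)} .
\]

\emph{Step 2: Gaussian innovations.} Add the vectors $\bX^T\bu_j$ to the device record. Let $\mathcal L$ be the current span of these vectors and the query points, and let $\bw^\perp=\mathbf P_{\mathcal L^\perp}\bw^\circ$. Given the device record, the law of $(\bX,\bw^\circ)$ is invariant under $(\bX,\bw^\circ)\mapsto(\bX\mathbf O^T,\mathbf O\bw^\circ)$ for every orthogonal $\mathbf O$ that fixes $\mathcal L$ pointwise. This holds initially, because the map preserves the prior and $\by$. It persists by induction, because the map preserves $\bX\bv$ when $\mathbf O\bv=\bv$, and sends $\bX^T\bu$ to $\mathbf O\bX^T\bu$.

There are two consequences. First, $\bw^\perp$ has inner product $O_P(1)$ with any unit vector chosen from the device record. Second, the unit direction $\hat\bfeta_j$ that $\bX^T\bu_j$ adds to $\mathcal L$ is conditionally uniform in $\mathcal L^\perp$. Multiply it by an independent chi variable with $\dim\mathcal L^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $\mathcal L$. The result $\bfeta_j$ is exactly $\cN(\mathbf 0,\bI_D)$. It is independent of the earlier record and the earlier $\bfeta_i$, and $\|\bfeta_j-\sqrt D\hat\bfeta_j\|=O_P(1)$.

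Follow $\varsigma=\|\bw^\perp\|^2/D$, which starts at $1+o_P(1)$. A query changes it by $o_P(1)$. By \eqref{eq:rep}, $\hat\bfeta_j$ is parallel to $\gamma_j\bw^\perp+\mathbf P_{\mathcal L^\perp}\bxi_j$, where $\bxi_j$ is fresh. So gradient $j$ changes $\varsigma$ to
\[
\varsigma-\frac{\gamma_j^2\varsigma^2}{1+\gamma_j^2\varsigma}+o_P(1)=\frac1{1/\varsigma+\gamma_j^2}+o_P(1).
\]
Thus $\varsigma=\sigma_n+o_P(1)$ after round $n$, where $\sigma_0=1$. Put
\[
c_j=\frac{\langle\bw^\circ,\hat\bfeta_j\rangle}{\sqrt D},\qquad
\mathbf m_n=\sum_{j\le nJ}c_j\bfeta_j,\qquad \delta_n=\sum_{(n-1)J<j\le nJ}c_j^2 .
\]
After round $n$ we have $\|\mathbf P_{\mathcal L}\bw^\circ-\mathbf m_n\|=O_P(1)$ and $\|\mathbf P_{\cV_{n+1}}\bw^\perp\|=O_P(1)$. Hence
\begin{equation}\label{eq:split}
\delta_n=\sigma_{n-1}-\sigma_n+o_P(1),\qquad d_n=\sigma_n+\dist^2(\mathbf m_n,\cV_{n+1})/D+o_P(1).
\end{equation}

\emph{Step 3: Tracking.} We show that
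\begin{equation}\label{eq:track}
\dist^2(\mathbf m_n,\cV_{n+1})/D\ge\Pi_n-o_P(1),\qquad \Pi_0=0,\quad \Pi_n=\alpha(\Pi_{n-1}+\delta_n).
\end{equation}
Leave the scheme unchanged, and view both sides as functions of the finitely many coefficients $c_j$. On bounded sets they are w.h.p.\ Lipschitz, uniformly in $D$, and the true coefficients satisfy $\sum_jc_j^2\le2$ w.h.p. By a finite net, it suffices to treat deterministic nonzero $c_j$.

Let $f_n^-$ and $f_n$ be the conditional densities of $\mathbf m_n$ given the public record after rounds $n-1$ and $n$, respectively. Then $f_n^-$ is the convolution of $f_{n-1}$ with $\cN(\mathbf 0,\delta_n\bI)$. Lemma~\ref{lem:epi} with $r=p$ gives
\[
\mathsf N_p(f_n^-)^p\ge\mathsf N_p(f_{n-1})^p+\delta_n^p,
\]
with the convention $\mathsf N_p(f_0)=0$. Given the earlier public record and $\mathbf m_n=\mathbf x$, the output $\br$ of round $n$ has a density $k(\br|\mathbf x)\le\bar k(\br)$. Conditionally on that record, Bayes' rule and H\"older's inequality give
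\[
\E\|f_n\|_p=\int\|f_n^-\,k(\br|\cdot)\|_p\,d\br
\le\int\bar k(\br)^{1/p'}\Big(\int f_n^-(\mathbf x)^pk(\br|\mathbf x)\,d\mathbf x\Big)^{1/p}d\br
\le\Gamma^{1/p'}\|f_n^-\|_p .
\]
By Markov's inequality, w.h.p.\ $\|f_n\|_p\le D\,\Gamma^{1/p'}\|f_n^-\|_p$, so $\mathsf N_p(f_n)\ge(\alpha-o(1))\mathsf N_p(f_n^-)$.

Fix $0<x<x'<\Pi_n$. For $p$ close to $1$, the two recursions give $\mathsf N_p(f_n)\ge x'$ w.h.p. The set $\mathcal A=\{\mathbf x:\|\mathbf x\|\le D,\ \dist^2(\mathbf x,\cV_{n+1})\le Dx\}$ is public after round $n$, and its volume is at most $(2\pi ex)^{D/2}e^{o(D)}$. So w.h.p.
\[
\int_{\mathcal A}f_n\le\|f_n\|_p\operatorname{vol}(\mathcal A)^{1/p'}\le\Big(\frac{e\,x\,(1+o(1))}{p^{1/(p-1)}\,x'}\Big)^{D/(2p')}.
\]
This tends to zero for $p$ close to $1$, because $p^{1/(p-1)}\to e$. Since $\|\mathbf m_n\|\le D$ w.h.p., \eqref{eq:track} follows.

\emph{Step 4: Closing the loop.} Put $U_n=\sigma_n+\Pi_n$, so $U_0=1$. By \eqref{eq:split} and \eqref{eq:track}, $d_n\ge U_n-o_P(1)$. With \eqref{eq:sigma},
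\[
U_n=\alpha U_{n-1}+(1-\alpha)\sigma_n+o_P(1)\ge\alpha U_{n-1}+(1-\alpha)\Psi(U_{n-1})-o_P(1).
\]
The right side increases with $U_{n-1}$. Induction and Lemma~\ref{lem:norm} give $d_N\ge v_\infty+hx_N-o_P(1)$, and hence the lower bound.

For $G=1$, \eqref{eq:scalars} is this recursion with equality, so Lemma~\ref{lem:ach} shows that the bound is attained. For $G>1$ we have $(1+s)^G>1+Gs$, so $\alpha>1/(1+s)$. Since $\psi(x)<x$ for $x>0$, each $x_n$ with $n\ge1$ is then strictly larger. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:jam}}\label{app:jam}

Since $\mathbf C_n^T\mathbf C_n=\bI$, we can write $\bw(N)-\bw^*=\mathbf c+\sum_n\mathbf M_n\mathbf C_n^T\bz_n$. The vector $\mathbf c$ depends only on the data and has norm $O_P(\sqrt D)$. The matrix $\mathbf M_n$ is a fixed polynomial in $\bX^T\bX$ and the block projectors, multiplied on the right by $\mathbf Q_n^T$. Thus $\|\mathbf M_n\|=O_P(1)$, and the law of $\mathbf M_n^T\mathbf M_n$ is invariant under orthogonal conjugation. By concentration on the sphere and a union bound, its diagonal entries all equal $(G/D)\|\mathbf M_n\|_F^2+o_P(1)$, uniformly.

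Given the data, the past and $\bz_n$, the entries of $\mathbf C_n^T\bz_n$ are independent and centered. Their variances sum to $\|\bz_n\|^2/G\le D/G$. All cross terms vanish in expectation, so
\[
\E\big[\|\bw(N)-\bw^*\|^2\mid\bX,\by\big]\le\|\mathbf c\|^2+\sum_n\|\mathbf M_n\|_F^2+o_P(D).
\]
Under Gaussian interference, the first two terms are exactly the conditional mean of $\|\bw(N)-\bw^*\|^2$, and the conditional variance is $O_P(D)$. By Lemma~\ref{lem:ach} they therefore sum to $D(v_N-v_\infty)+o_P(D)$. Dividing by $\|\bw^*\|^2=hD+o_P(D)$ gives the first claim. The same argument applied to $\mathbf C_n^T\bt_n$ gives the second. \hfill$\square$

\end{document}
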